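\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{\operatorname{kl}}

\title{Minimax Regret of Adversarial Influence Maximization\\ on General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial influence maximization, a player repeatedly seeds a network of $n$ vertices while an adversary decides which edges transmit. Khim, Jog, and Loh found the minimax regret on the complete directed graph. They asked what happens on other networks, and whether seeing the cascade makes the game easier than a bandit problem. We answer these questions for horizons $T\ge n^3$. On every directed graph, the single-source minimax regret is within universal constant factors of
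\[
\frac{\sqrt T}{n}\,\max\Big\{\sqrt{h_1h_2},\ \max_{j\ge2}\sqrt j\,h_j\Big\},
\]
where $h_1\ge h_2\ge\cdots$ are the numbers of other vertices that the individual vertices can reach. This rate is attainable from cascade sizes alone. In particular, every strongly connected network has regret $\Theta(\sqrt{nT})$, and the horizon $n^3$ in this statement is of optimal order. On every connected undirected graph other than a star with one source, and for any fixed number $k$ of sources, the regret is $\sqrt{b_kT/n}$ up to a factor $O(\sqrt{\log n})$. Here $b_k$ is the size of the largest component that remains after an optimal deletion of $k$ vertices.
\end{abstract}

\section{Introduction}

A word-of-mouth campaign on a social network begins with a choice of whom to approach. Kempe, Kleinberg, and Tardos~\cite{KKT} studied this choice as an optimization problem: given a stochastic model of contagion, find $k$ seed vertices whose expected influence is largest. Since the model is seldom known, much later work lets the advertiser learn from a sequence of campaigns~\cite{CV,Wen,Vaswani,LNO}. The guarantees in that work assume that the campaigns are independent draws from a fixed distribution.

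Khim, Jog, and Loh~\cite{KJL} removed this assumption. In their game, an adversary opens an arbitrary set of edges in each of $T$ rounds. The player earns the fraction of vertices reached from her seeds, and she sees the status of the edges that the cascade encounters. For one source, they proved a regret bound of $O(\sqrt{nT})$ on every graph, which is the rate of an $n$-armed bandit. They also proved lower bounds of $\Omega(\sqrt{nT})$ on the complete directed graph and $\Omega(\sqrt T)$ on the complete undirected graph. None of these bounds says how the shape of the network affects the cost of learning. Their paper accordingly asks for lower bounds on other topologies and with several sources, and asks whether edge feedback makes the game easier than a bandit problem.

We determine the dependence on the topology for horizons $T\ge n^3$. Our main result is a formula for the single-source minimax regret of \emph{every} directed graph, accurate up to universal constant factors. The formula involves only the number of vertices that each vertex can reach, and it has two consequences. First, there is no directed network on which edge feedback improves the long-run rate by more than a constant factor over observing the size of the cascade. Second, every strongly connected network, however sparse, is as hard as the complete one.

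Undirected networks obey a different law. For a fixed number $k$ of sources, the regret of a connected graph is determined up to a factor $O(\sqrt{\log n})$ by how finely the graph can be broken up by deleting $k$ vertices. It is always $O(k\sqrt{T\log n})$, so here the feedback removes the polynomial dependence on $n$.

The central step is the directed lower bound. We open edges according to a single random threshold, which makes many vertices equally good and reduces the feedback to one bit. A small advantage can then be hidden at any of these vertices that lies on no cycle. A structural lemma shows that, in any directed graph, a constant fraction of the influential vertices can be taken off all cycles while remaining influential. The matching upper bound requires a bandit analysis with arm-dependent reward ranges that loses no logarithmic factor.

Section~\ref{sec:background} defines the game, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} lists what remains open. The appendices contain a closer comparison with earlier work and all of the proofs.

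\paragraph{Notation.} The letters $c$ and $C$, when used as constants, are positive and universal. Logarithms are natural unless marked otherwise. We write $\kl(p,q)$ for the Kullback--Leibler divergence between Bernoulli distributions. Graphs have no loops, and paths and cycles in directed graphs are directed. We write $G[X]$ for the subgraph induced by $X$, and $G-X$ for the graph with $X$ deleted.

\section{Background and preliminaries}\label{sec:background}

\subsection{Adversarial repeated games}

We use the model of~\cite{KJL}. The player knows a graph $G=(V,E)$ on $n\ge2$ vertices, a number of sources $k<n$, and a horizon $T$. Before play begins, the adversary chooses a possibly random sequence $A_1,\dots,A_T\subseteq E$ of sets of \emph{open} edges. In round $t$ the player selects $S_t\subseteq V$ with $|S_t|=k$. A vertex is \emph{influenced} if it belongs to $S_t$ or can be reached from $S_t$ along edges of $A_t$. The reward $f(A_t,S_t)$ is the fraction of vertices influenced. We call the count $nf(A_t,S_t)$ the \emph{spread}.

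In a directed graph, the player then learns the status of every edge whose tail is influenced. In an undirected graph, she learns the status of every edge with an influenced endpoint. Her next choice may depend on all past feedback and on private randomness.

\subsection{Minimax regret}

We study the minimax pseudo-regret
\[
\R_T(G,k)=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \max_{|S|=k}\ \E\sum_{t=1}^T\big(f(A_t,S)-f(A_t,S_t)\big).
\]
The benchmark is the best seed set itself, with no approximation factor. The supremum includes all deterministic sequences, so moving the maximum inside the expectation does not change $\R_T(G,k)$. We use both forms in the proofs.

\section{Main results}\label{sec:results}

\subsection{Undirected graphs}

For an undirected graph $G$, define
\[
b_k(G)=\min_{|S|=k}\ \max\{|X|: X\text{ is a connected component of }G-S\}.
\]

\subsubsection{Upper bounds}

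\begin{theorem}[Undirected upper bound]\label{thm:uu}
For every undirected graph $G$, every $k<n$, and every $T\ge n^3$,
\[
\R_T(G,k)\le Ck\sqrt{\frac{b_k(G)\,T\log n}{n}}.
\]
\end{theorem}

The strategy occasionally plays a set $S_0$ that attains $b_k(G)$. No seed set can beat $S_0$ by more than $kb_k(G)$ vertices in a round, so doing this is cheap. The gains from these rounds pay for the variance caused by large components.

\subsubsection{Lower bounds}

If $k=1$ and $G$ is a star, the center is optimal in every round and the regret is zero. This is the only exception to the following bound.

\begin{theorem}[Undirected lower bound]\label{thm:ul}
Let $G$ be a connected undirected graph, let $k\le n/4$, and let $T\ge n^3$. Unless $k=1$ and $G$ is a star,
\[
\R_T(G,k)\ge\frac1{40k}\sqrt{\frac{b_k(G)\,T}{n}}.
\]
This holds even if the player sees all of $A_t$ after each round.
\end{theorem}

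Thus, for fixed $k$ and up to a factor $O(\sqrt{\log n})$, every connected graph of bounded degree has regret $\sqrt T$. A tree made of more than $k$ paths of length $\ell\ge2$ leaving a common center has the smaller regret $\sqrt{\ell T/n}$.

\begin{remark}\label{rem:log}
No formula in terms of $b_k(G)$ and $n$ can remove the logarithmic gap. Take $k=1$. In a tree with two adjacent centers and equally many leaves at each, no leaf ever beats its center. The game reduces to a two-armed bandit, and the regret is $O(\sqrt T)$. On a $2$-connected graph the regret is $\Omega(\sqrt{T\log n})$, as we verify in Appendix~\ref{app:ul}. In both cases $b_1(G)$ is of order $n$.
\end{remark}

\subsection{Directed graphs}

Now let $G$ be directed and let $k=1$. For $D\subseteq E$, let $h_D(v)$ be the number of vertices other than $v$ that are reachable from $v$ along edges of $D$. Label the vertices $1,\dots,n$ so that the numbers $h_i=h_E(i)$ are nonincreasing, and set
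\[
\Lambda(G)=\max\Big\{\sqrt{h_1h_2},\ \max_{2\le j\le n}\sqrt j\,h_j\Big\}.
\]
This number can be computed with $n$ graph searches. Its second term reflects the cost of searching among $j$ vertices that each reach at least $h_j$ others. Its first term reflects the cost of comparing the vertex of largest reach with a single rival.

\subsubsection{Upper bounds}

\begin{theorem}[Directed upper bound]\label{thm:du}
For every directed graph $G$ and every $T\ge n^3$,
\[
\R_T(G,1)\le C\,\frac{\Lambda(G)}{n}\sqrt T.
\]
The bound is attained by a strategy that observes only its own rewards.
\end{theorem}

\subsubsection{Lower bounds}

\begin{theorem}[Directed lower bound]\label{thm:dl}
For every directed graph $G$ and every $T\ge n^3$,
\[
\R_T(G,1)\ge c\,\frac{\Lambda(G)}{n}\sqrt T.
\]
\end{theorem}

The lower bound allows the player edge feedback, and the upper bound does not use it. Also, a strongly connected graph has $h_j=n-1$ for all $j$. We obtain the following.

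\begin{corollary}\label{cor:main}
Let $T\ge n^3$. On every directed graph, the single-source minimax regrets under edge feedback and under reward-only feedback agree up to a universal constant factor. On every strongly connected graph, both are $\Theta(\sqrt{nT})$.
\end{corollary}

In particular, replacing each edge of any connected undirected graph by two opposite directed edges raises the single-source regret from $O(\sqrt{T\log n})$ to $\Theta(\sqrt{nT})$. Some further examples follow.

\begin{center}
\begin{tabular}{lcc}
\toprule
Directed network & Order of $\Lambda(G)$ & Order of $\R_T(G,1)$\\
\midrule
Strongly connected, or a path & $n^{3/2}$ & $\sqrt{nT}$\\
$m$ sources joined to all $n-m$ sinks, $2\le m\le n/2$ & $n\sqrt m$ & $\sqrt{mT}$\\
Complete binary tree, edges away from the root & $n$ & $\sqrt T$\\
Complete binary tree, edges toward the root & $\sqrt n\log n$ & $\sqrt{T/n}\,\log n$\\
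Star, edges toward the center & $\sqrt n$ & $\sqrt{T/n}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The horizon in Theorem~\ref{thm:dl} cannot be lowered by more than a constant factor. A star with edges in both directions is strongly connected, and no leaf ever beats the center by more than one vertex. Always playing the center gives regret at most $T/n$, which is $o(\sqrt{nT})$ when $T=o(n^3)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

At long horizons, the difficulty of adversarial influence maximization can be read off the network. It is governed by the sizes of reachable sets in directed graphs and by vertex separators in undirected graphs.

Several questions remain. Our strategies are obtained from the minimax theorem, and we make no claim about their running time. For directed graphs we treat one source only. For undirected graphs, the bounds differ by a factor of order $k^2\sqrt{\log n}$, and the lower bound assumes connectivity. Finally, the star shows that $\Lambda(G)$ does not determine the regret at short horizons, and we do not know which graph parameter does.

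\appendix

\section{Related work}

The closest earlier work is~\cite{KJL}. Besides the single-source results described above, it bounds the $(1-1/e)$-scaled regret with $k$ sources by $O(k\sqrt{nT})$, using the online greedy method of~\cite{SG}. Nikolaou and Terzi~\cite{NT} obtain scaled regret growing as $\sqrt T$ for general monotone submodular rewards with bandit feedback. Those algorithms are efficient, whereas Theorem~\ref{thm:uu} is a statistical statement about unscaled regret. Wen et al.~\cite{Wen} give topology-dependent upper bounds for the stochastic independent cascade model. The idea of finding influential vertices by breaking up a network appears in an offline setting in~\cite{MM}.

Our results are analogous to the classification of feedback graphs by Alon et al.~\cite{ACDK}, which also assumes a horizon at least cubic in the number of actions; see~\cite{KC} for shorter horizons. That classification does not apply here. In our game, the adversary controls which rewards are revealed, and the network constrains the rewards. Cohen, Hazan, and Koren~\cite{CHK} show that hidden feedback graphs can be useless against an adversary whose losses are unconstrained. Corollary~\ref{cor:main} reaches a similar conclusion on each individual directed network.

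Bandits with arm-dependent ranges $[0,h_i]$ were studied by Bubeck et al.~\cite{BDHN}, who obtain regret $O(h_{i^*}\sqrt{nT\log n})$ against the best arm $i^*$. Theorem~\ref{thm:du} needs a worst-case bound that depends on the whole sequence of ranges. We use the Bayesian method of~\cite{RV,BDKP,LS}. Square-root and logarithmic potentials appear in this context in~\cite{LS,BS}. To avoid a logarithmic loss, we use a square-root potential conditioned on the scale of the optimal arm.

The testing argument in our directed lower bound is standard~\cite{ACFS}. The threshold adversary extends to graphs the equal-revenue distributions of auction theory; on a path it resembles the posted-price lower bounds of Kleinberg and Leighton~\cite{KL}. Lemma~\ref{lem:two} is related to a theorem of Bessy, Thomass\'e, and Viennot~\cite{BTV}: every strongly connected graph contains an in-tree and an out-tree that share only their root and each carry one sixth of a given vertex weighting. We need different weightings for the two sides, and can accept a weaker structure, so we give a separate proof.

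\section{Proofs}

This appendix develops the general tools. From here on, rewards are measured in vertices, so the quantity to be bounded is $n\R_T(G,k)$.

\subsection{Upper bounds for adversarial models}\label{app:bayes}

Each side has finitely many deterministic strategies. By the minimax theorem, it suffices to fix an arbitrary prior on $(A_1,\dots,A_T)$ and find a strategy with small expected regret against $S^*$, a best seed set in hindsight. The same reduction applies if the player retains only part of the feedback.

Let $\PP_t$ and $\E_t$ denote conditioning on the seed sets and retained feedback before round $t$. Under $\PP_t$, the set $S_t$ is independent of the adversary's sequence. Put $q_{t,v}=\PP_t(v\in S_t)$, and let $Y_{t,v}$ be a function of $A_t$ that the player retains whenever $v\in S_t$.

The Hellinger distance between distributions $Q,Q'$ is defined by
\[
\Hel(Q,Q')^2=\frac12\sum_y\Big(\sqrt{Q(y)}-\sqrt{Q'(y)}\Big)^2=1-\sum_y\sqrt{Q(y)Q'(y)}.
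\]
For events $U,U'$ determined by the adversary's sequence, let $\Hel_{t,v}(U,U')$ be the distance between the laws of $Y_{t,v}$ under $\PP_t(\cdot\mid U)$ and $\PP_t(\cdot\mid U')$. We write $\Hel_{t,v}(U)$ when $U'$ is the sure event. Terms that condition on null events are omitted throughout. Bayes' rule gives
\begin{align}
\E_t\sqrt{\PP_t(U\mid Y_{t,v})\,\PP_t(U'\mid Y_{t,v})}&=\sqrt{\PP_t(U)\PP_t(U')}\,\big(1-\Hel_{t,v}(U,U')^2\big),\label{eq:bayes1}\\
\E_t\Big(\sqrt{\PP_t(U\mid Y_{t,v})}-\sqrt{\PP_t(U)}\Big)^2&=2\,\PP_t(U)\,\Hel_{t,v}(U)^2.\label{eq:bayes2}
\end{align}

\begin{proposition}\label{prop:pot}
The following hold for every player strategy.
\begin{enumerate}
\item[(a)] If $k=1$, then
\[
\E\sum_{t=1}^T\sum_v q_{t,v}\sqrt{\PP_t(U)\PP_t(U')}\;\Hel_{t,v}(U,U')^2\le\sqrt{\PP(U)\PP(U')}.
\]
\item[(b)] For every $k$ and every vertex $v$,
\[
\E\sum_{t=1}^T\ind\{q_{t,v}\ge\PP_t(U)/2\}\;\PP_t(U)\,\Hel_{t,v}(U)^2\le20\log(1+T).
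\]
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a concave function of the posterior, and condition on the choice of $S_t$. By Jensen's inequality, its expected value does not increase in round $t$. If $v\in S_t$, its expected decrease is at least the decrease caused by observing $Y_{t,v}$ alone.

For (a), use the concave function $\sqrt{\PP_t(U)\PP_t(U')}$. The events $S_t=\{v\}$ are disjoint, so~\eqref{eq:bayes1} bounds its expected decrease from below by the inner sum. Summing over $t$ proves the claim.

For (b), put $p=\PP_t(U)$, $p'=\PP_t(U\mid Y_{t,v})$, and $\delta=1/T$. We use the function $\log(p+\delta)$, whose range has length $\log(1+T)$. The ratio $u=(p'+\delta)/(p+\delta)$ has conditional mean $1$, so observing $Y_{t,v}$ causes an expected decrease of
\[
\E_t[u-1-\log u]\ge\E_t(\sqrt u-1)^2.
\]
If $p\ge\delta$, then $\sqrt{p'+\delta}+\sqrt{p+\delta}\le3(\sqrt{p'}+\sqrt p)$, and hence $(\sqrt u-1)^2\ge(\sqrt{p'}-\sqrt p)^2/(18p)$. By~\eqref{eq:bayes2}, a round with $p\ge\delta$ and $q_{t,v}\ge p/2$ therefore has expected decrease at least $p\,\Hel_{t,v}(U)^2/18$. Rounds with $p<\delta$ contribute at most $1$ in total to the sum in (b). Finally, $18\log(1+T)+1\le20\log(1+T)$.
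\end{proof}

\subsection{Lower bounds for adversarial models}

The first proposition uses the fluctuations between two optimal seed sets.

\begin{proposition}\label{prop:tie}
Let $A$ be a random edge set, and suppose that $S$ and $S'$ both maximize $\E f(A,\cdot)$ among sets of size $k$. Let $\sigma^2$ be the variance of $nf(A,S)-nf(A,S')$. If $T\sigma^2\ge n^2$, then $n\R_T(G,k)\ge\sigma\sqrt T/4$, even with full information.
\end{proposition}

\begin{proof}
Let the $A_t$ be independent copies of $A$, and put $\mu=n\E f(A,S)$. Every player has expected total spread at most $\mu T$. Let $M$ be the difference between the total spreads of $S$ and $S'$. It is a sum of independent centered variables bounded by $n$, so $\E M^2=T\sigma^2$ and $\E M^4\le3T^2\sigma^4+Tn^2\sigma^2\le4T^2\sigma^4$. By H\"older's inequality, the better of $S$ and $S'$ in hindsight has expected total spread
\begin{equation}\label{eq:tie}
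\mu T+\frac12\E|M|\ \ge\ \mu T+\frac{(\E M^2)^{3/2}}{2(\E M^4)^{1/2}}\ \ge\ \mu T+\frac{\sigma\sqrt T}{4}.
\end{equation}
Subtracting $\mu T$ proves the claim.
\end{proof}

The second proposition limits what the player can learn from a directed cascade.

\begin{proposition}\label{prop:threshold}
Let $G$ be directed, let $D\subseteq E$, and let $\mu>0$. Suppose that at least two vertices $u$ satisfy $h_D(u)\ge\mu$. Let $B$ be a nonempty set of vertices such that each $v\in B$ lies on no cycle of $D$ and has $h_D(v)\ge2\mu$. Then, with $\Sigma=\sum_{v\in B}h_D(v)$,
\[
n\R_T(G,1)\ge\frac1{32}\min\Big\{\sqrt{\mu\Sigma T},\ \frac{\mu T}{n}\Big\}.
\]
\end{proposition}

\begin{proof}
Call $\tau:V\to[0,1]$ \emph{monotone} if $\tau(u)\le\tau(u')$ for every $(u,u')\in D$. Such a function defines an adversary. In each round, it draws an independent uniform $\xi\in[0,1)$ and opens exactly the edges $(u,u')\in D$ with $\xi<\tau(u)$.

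Suppose that the player seeds $u$. If $\xi<\tau(u)$, then by monotonicity every edge of $D$ reachable from $u$ is open. Otherwise every edge leaving $u$ is closed. The entire feedback is therefore a function of one Bernoulli$(\tau(u))$ variable, and this function does not depend on $\tau$. The mean spread of $u$ is $1+\tau(u)h_D(u)$.

Let $\tau^0(u)=\min\{1,\mu/h_D(u)\}$, with $\mu/0=\infty$. This function is monotone, because $h_D$ does not increase along edges of $D$. Under $\tau^0$, every vertex has mean spread at most $1+\mu$, and at least two vertices attain this value.

Fix a player strategy, and let $N_v$ be the number of rounds in which it seeds $v$. Since $\sum_{v\in B}\E^0N_v\le T$, some $v\in B$ satisfies $\E^0N_v\le Td/\Sigma$, where $d=h_D(v)$. Set
\[
\varepsilon=\min\Big\{\frac\mu n,\ \frac18\sqrt{\frac{\mu\Sigma}{T}}\Big\}.
\]
Let $\tau^\pm$ agree with $\tau^0$ except that $\tau^\pm(v)=(\mu\pm\varepsilon)/d$. These two values lie in $[\mu/(2d),\,3/4]$.

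Both functions are monotone. Indeed, $v$ lies on no cycle, so its out-neighbors in $D$ have $h_D\le d-1$ and its in-neighbors have $h_D\ge d+1$. Since $d+1\le n$ and $\varepsilon\le\mu/n$, we have
\[
\frac{\mu}{d+1}\le\frac{\mu-\varepsilon}{d}\le\frac{\mu+\varepsilon}{d}\le\min\Big\{1,\frac{\mu}{d-1}\Big\},
\]
as required.

Only the rounds in which $v$ is seeded can distinguish the three adversaries. By the chain rule and the bound $\kl(p,q)\le(p-q)^2/(q(1-q))$, the laws of the player's history satisfy
\[
\mathrm{KL}(\PP^0,\PP^\pm)\le\E^0N_v\cdot\frac{8\varepsilon^2}{\mu d}\le\frac{8\varepsilon^2T}{\mu\Sigma}\le\frac18.
\]
Pinsker's inequality gives $|\E^\pm N_v-\E^0N_v|\le T/4$. The pseudo-regret is at least $\varepsilon(T-\E^+N_v)$ under $\tau^+$. It is at least $\varepsilon\E^-N_v$ under $\tau^-$, because another vertex still has mean spread $1+\mu$. These two quantities sum to at least $\varepsilon T/2$, so one of them is at least $\varepsilon T/4$.
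\end{proof}

\section{Additional upper bound proofs}

\subsection{Proof of Theorem~\ref{thm:uu}}

Write $b=b_k(G)$, and let $S_0$ attain the minimum in its definition. Fix a prior, and put $\gamma=\sqrt{n\log n/(bT)}\le1/2$. In round $t$, play $S_0$ with probability $\gamma$, and otherwise play a sample from the posterior law of $S^*$.

Let $Y_{t,v}$ be the component of $v$ in $(V,A_t)$. The player retains $O_t=\{Y_{t,v}:v\in S_t\}$. Let $J_t$ be the mutual information between $S^*$ and $(S_t,O_t)$ under $\PP_t$. The chain rule gives
\begin{equation}\label{eq:info}
\E\sum_tJ_t\le\log\binom nk\le k\log n.
\end{equation}

Fix a round, and let $\mathcal C$ be the set of components of $(V,A_t)$. For $X\subseteq V$, define
\[
\rho_X=\PP_t(X\in\mathcal C),\qquad\pi_X=\PP_t(S^*\cap X\ne\emptyset),\qquad\pi'_X=\PP_t(S^*\cap X\ne\emptyset\mid X\in\mathcal C).
\]
All sums below are over sets with $\rho_X>0$, and $\sum_X\rho_X|X|=n$. Call $X$ \emph{anchored} if it meets $S_0$, and \emph{free} otherwise. A free set is connected in $G-S_0$, so it has at most $b$ vertices.

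The conditional expected regret in this round is
\begin{equation}\label{eq:split}
r_t=r^{\rm a}+r^{\rm f}+\gamma(g-\ell).
\end{equation}
Here $r^{\rm a}$ and $r^{\rm f}$ are the sums of $\rho_X|X|(\pi'_X-\pi_X)$ over the anchored and the free sets, and
\[
\ell=\sum_{X\text{ anchored}}\rho_X|X|(1-\pi_X),\qquad g=\sum_{X\text{ free}}\rho_X|X|\pi_X.
\]
We have $g\le kb$, since a posterior sample meets at most $k$ free components.

\paragraph{Anchored components.} The set $S_t$ meets an anchored set $X$ with probability $\omega_X=\gamma+(1-\gamma)\pi_X\ge\max\{\gamma,\pi_X\}$. Define
\[
\phi(S^*,O_t)=\frac\gamma n\sum_{X\in O_t\text{ anchored}}\frac{|X|}{\omega_X}\big(\ind\{S^*\cap X\ne\emptyset\}-\pi_X\big).
\]
Then $|\phi|\le1$ and $\E_t\phi=\gamma r^{\rm a}/n$. Now draw $S^*$ and $O_t$ independently from their marginal laws. Under this product law, $\phi$ has mean zero. By the Cauchy--Schwarz inequality with weights $|X|$, its second moment is at most
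\[
\frac{\gamma^2}{n}\sum_{X\text{ anchored}}\rho_X\omega_X\,|X|\,\frac{\pi_X(1-\pi_X)}{\omega_X^2}\le\frac{\gamma^2\ell}{n}.
\]
The Donsker--Varadhan inequality $\E_P\phi\le\mathrm{KL}(P,Q)+\log\E_Qe^\phi$, together with $e^x\le1+x+x^2$ for $|x|\le1$, now gives
\begin{equation}\label{eq:anch}
r^{\rm a}\le\frac{nJ_t}{\gamma}+\gamma\ell.
\end{equation}
The last term cancels the term $-\gamma\ell$ in~\eqref{eq:split}.

\paragraph{Free components.} Put $p_v=\PP_t(v\in S^*)$ and $m_X=\sum_{v\in X}p_v$. Given $S_t$, the feedback determines $Y_{t,v}$ for each of the $k$ vertices $v\in S_t$. Also $q_{t,v}\ge p_v/2$, and for $v\in X$ the events $Y_{t,v}=X$ and $X\in\mathcal C$ coincide. Writing $I_t$ for mutual information under $\PP_t$, data processing gives
\begin{equation}\label{eq:freeinfo}
J_t\ge\frac1k\sum_vq_{t,v}\,I_t(S^*;Y_{t,v})\ge\frac1{2k}\sum_X\rho_Xm_X\kl(\pi'_X,\pi_X).
\end{equation}

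Only sets with $\pi'_X>\pi_X$ contribute positively to $r^{\rm f}$. First suppose that $\pi_X<\pi'_X\le4m_X$. The inequality $\kl(p,q)\ge(p-q)^2/(2p)$, valid for $p>q$, gives $(\pi'_X-\pi_X)^2\le8m_X\kl(\pi'_X,\pi_X)$. By Cauchy--Schwarz and~\eqref{eq:freeinfo}, these sets contribute at most
\[
\Big(\sum_{X\text{ free}}\rho_X|X|^2\Big)^{1/2}\sqrt{16kJ_t}\le4\sqrt{kbnJ_t}.
\]

Next suppose that $\pi'_X>4m_X$. Put $m'_X=\sum_{v\in X}\PP_t(v\in S^*\mid Y_{t,v}=X)$. Then $m'_X\ge\pi'_X>4m_X$, and the Euclidean triangle inequality gives
\[
\pi'_X\le4\Big(\sqrt{m'_X}-\sqrt{m_X}\Big)^2\le4\sum_{v\in X}\Big(\sqrt{\PP_t(v\in S^*\mid Y_{t,v}=X)}-\sqrt{p_v}\Big)^2.
\]
By~\eqref{eq:bayes2}, these sets contribute at most $8b\sum_vp_v\Hel_{t,v}(\{v\in S^*\})^2$.

\paragraph{Summing over rounds.} Combining the bounds with~\eqref{eq:split} and~\eqref{eq:anch}, we have
\[
r_t\le\frac{nJ_t}\gamma+\gamma kb+4\sqrt{kbnJ_t}+8b\sum_vp_v\Hel_{t,v}(\{v\in S^*\})^2.
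\]
Inequality~\eqref{eq:info}, Cauchy--Schwarz, and Proposition~\ref{prop:pot}(b) yield
\[
n\R_T(G,k)\le6k\sqrt{bnT\log n}+160\,bn\log(1+T).
\]
Since $\sqrt{bn}\le n\le T^{1/3}$, the last term is $O(\sqrt{bnT})$. \qed

\subsection{Proof of Theorem~\ref{thm:du}}

If $h_2=0$, vertex $1$ is always optimal, so assume $h_2\ge1$. Write $\Lambda=\Lambda(G)$. Let $Y_{t,i}=h_{A_t}(i)\in[0,h_i]$, which is the spread of $i$ minus one. The player retains only this number for the vertex she seeds.

If two distributions $Q,Q'$ on $[0,h]$ have means $a,a'$, then
\begin{equation}\label{eq:means}
\big|\sqrt a-\sqrt{a'}\big|\le\sqrt{2h}\;\Hel(Q,Q').
\end{equation}
This follows from the triangle inequality for the vectors $(\sqrt{yQ(y)})_y$ and $(\sqrt{yQ'(y)})_y$.

Fix a prior, and let $I$ be a best vertex in hindsight. Suppressing the index $t$, put
\[
p_i=\PP_t(I=i),\qquad m_i=\E_tY_{t,i},\qquad\mu=\max_im_i.
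\]
Call $i$ \emph{awake} if $h_i>\mu$. The strategy draws $i$ from $p$ and seeds it if it is awake. Otherwise it seeds a vertex of mean $\mu$. In particular, $q_{t,i}\ge p_i$ for every awake $i$. Let $r_t$ be the conditional expected regret in round $t$.

\paragraph{Rounds with $\mu>h_2$.} In these rounds $m_1=\mu$ and vertex $1$ is seeded with certainty. With $a=\E_t[Y_{t,1}\mid I\ne1]$, we have $r_t\le(1-p_1)(h_2-a)$. If $a<h_2$, then $h_2-a\le2\sqrt{h_2}(\sqrt{m_1}-\sqrt a)$. In either case,~\eqref{eq:means} gives
\[
r_t\le2\sqrt{2h_1h_2}\,(1-p_1)\,\Hel_{t,1}(\{I\ne1\}).
\]
By Proposition~\ref{prop:pot}(a), the expected sum of $\sqrt{1-p_1}\,\Hel_{t,1}(\{I\ne1\})^2$ over these rounds is at most $1$. By Cauchy--Schwarz, they contribute at most $2\sqrt2\,\Lambda\sqrt T$ to the regret.

\paragraph{Rounds with $\mu\le h_2$.} Put $a_i=\E_t[Y_{t,i}\mid I=i]$ and $H_i=\Hel_{t,i}(\{I=i\})$. A vertex that is not awake contributes $p_i(a_i-\mu)\le0$ to $r_t$. Using~\eqref{eq:means} and $m_i\le\mu$, we obtain
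\begin{equation}\label{eq:awake}
r_t\le\sum_{i\text{ awake}}p_i(a_i-m_i)\le2\sqrt2\sum_{i\text{ awake}}p_i\sqrt{\mu h_i}\,H_i+2\sum_{i\text{ awake}}p_ih_iH_i^2.
\end{equation}
By Proposition~\ref{prop:pot}(b), the last term contributes at most $40\log(1+T)\sum_ih_i$ over all rounds.

In the first term on the right, consider $i=1$. We have $\mu h_1\le\Lambda^2$, and Proposition~\ref{prop:pot}(a) bounds the expected sum of $p_1^{3/2}H_1^2$ over the rounds in which vertex $1$ is awake by $1$. This vertex therefore contributes at most $2\sqrt2\,\Lambda\sqrt T$.

Divide the other vertices into groups $V_l=\{i:2^l\le i<2^{l+1}\}$ for $l\ge1$. For $i\in V_l$ we have $h_i\le\lambda_l:=\Lambda2^{-l/2}$. Put $P_l=\PP_t(I\in V_l)$ and
\[
\Delta_t=\sum_l\lambda_l\sum_{i\in V_l\text{ awake}}p_i^{3/2}P_l^{1/2}H_i^2.
\]
For an awake $i\in V_l$, the triangle inequality for the Hellinger distance gives
\[
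p_i^{3/2}P_l^{1/2}H_i^2\le2q_{t,i}\sqrt{p_iP_l}\;\Hel_{t,i}(\{I=i\},\{I\in V_l\})^2+2q_{t,i}\sqrt{P_l}\;\Hel_{t,i}(\{I\in V_l\})^2.
\]
Apply Proposition~\ref{prop:pot}(a) to the first term once for each vertex, and to the second term once for each group. Since $\sum_{i\in V_l}\sqrt{\PP(I=i)}\le2^{l/2}\sqrt{\PP(I\in V_l)}$, we get
\begin{equation}\label{eq:Delta}
\E\sum_t\Delta_t\le2\sum_{l\ge1}\lambda_l\Big(2^{l/2}\,\PP(I\in V_l)+1\Big)\le7\Lambda.
\end{equation}

A group containing an awake vertex has $\lambda_l>\mu$, or equivalently $\mu2^{l/2}<\Lambda$. Also $\sum_{i\in V_l}\sqrt{p_i/P_l}\le2^{l/2}$. By Cauchy--Schwarz and a geometric sum,
\[
\Big(\sum_{i\ge2\text{ awake}}p_i\sqrt{\mu h_i}\,H_i\Big)^2\le\Delta_t\sum_{l:\,\mu2^{l/2}<\Lambda}\mu2^{l/2}\le\frac72\Lambda\Delta_t.
\]
By~\eqref{eq:Delta}, the vertices $i\ge2$ in the first term on the right of~\eqref{eq:awake} contribute at most $2\sqrt2\,(T\cdot\frac72\Lambda\cdot7\Lambda)^{1/2}=14\Lambda\sqrt T$.

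\paragraph{Summing the contributions.} We have shown, for every $T$, that
\[
n\R_T(G,1)\le20\Lambda\sqrt T+40\log(1+T)\sum_ih_i.
\]
Since $h_2\ge1$ and $h_1\le n$, we have $h_1\le\Lambda\sqrt n$. Moreover, $\sum_{i\ge2}h_i\le\Lambda\sum_{i=2}^ni^{-1/2}\le2\Lambda\sqrt n$. For $T\ge n^3$, the last term is therefore $O(\Lambda T^{1/6}\log(1+T))=O(\Lambda\sqrt T)$. \qed

\section{Additional lower bound proofs}

\subsection{Proof of Theorem~\ref{thm:ul}}\label{app:ul}

We use the following case of the balanced crown decomposition theorem.

\begin{proposition}[Casel et al.~{\cite[Definition 6 and Theorem 7]{Casel}}]\label{prop:crown}
Let $G$ be a connected undirected graph, and let $2\le\lambda\le n$ be an integer. There is a partition of $V$ into possibly empty sets $Q,X,R$ with the following properties. No edge joins $X$ to $R$. Every component of $G[X]$ has fewer than $\lambda$ vertices. Each such component can be assigned to an adjacent vertex of $Q$ so that every vertex of $Q$, together with its assigned components, forms a set of size at least $\lambda$. Finally, $R$ has a partition into connected sets with sizes between $\lambda$ and $3\lambda-3$.
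\end{proposition}

Write $b=b_k(G)$. We construct a distribution for Proposition~\ref{prop:tie} with
\begin{equation}\label{eq:var}
\sigma^2\ge\max\Big\{\frac14,\ \frac{bn}{96k^2}\Big\}.
\end{equation}
Since $T\ge n^3$ and $n\ge4$, this gives $T\sigma^2\ge n^2$, and the theorem follows. Put $\lambda=\max\{2,\lceil b/(3k)\rceil\}$.

\paragraph{Case 1: $b>3k$, or $G$ has a matching with $k+1$ edges.}
We first find $k+1$ disjoint connected sets of size at least $\lambda$. If $b\le3k$, then $\lambda=2$ and the matching provides them. If $b>3k$, Proposition~\ref{prop:crown} partitions $V$ into connected sets of size at least $\lambda$, one for each vertex of $Q$ and one for each part of $R$. Suppose there were at most $k$ of these sets. Then $|Q|\le k$, and every component of $G-Q$ would have at most $3k(\lambda-1)<b$ vertices. This contradicts the definition of $b$.

As $G$ is connected, we can extend $k+1$ such sets to a partition of $V$ into connected parts of sizes $n_0\ge\dots\ge n_k\ge\lambda$. Put $s=(\lambda-1)/2$. Independently for each $i$, open all edges inside part $i$ with probability $\theta_i=s/(n_i-1)\le1/2$. Leave all other edges closed.

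If part $i$ contains $j\ge1$ seeds, its expected number of influenced vertices is $j+\theta_i(n_i-j)\le j(1+s)$, with equality for $j=1$. Hence every set of $k$ seeds in distinct parts is optimal. Take such a set that omits part $1$, and form a second one by moving its seed from part $0$ to part $1$. The difference of their spreads has variance
\begin{equation}\label{eq:parts}
\sigma^2\ge(n_0-1)^2\theta_0(1-\theta_0)\ge\frac{s(n_0-1)}2\ge\frac{\lambda n_0}{16}.
\end{equation}
Since $n_0\ge\max\{2,n/(2k)\}$, this proves~\eqref{eq:var}.

\paragraph{Case 2: $b\le3k$, and $G$ has no matching with $k+1$ edges.}
If $k=1$, then $G$ is a star, so we may assume $k\ge2$. Fix a rooted spanning tree. The vertices at even depth that have children can be matched to children, and the same holds at odd depth. Thus at most $2k$ vertices have children, and we can choose a set $U$ of $k$ childless vertices.

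Always open the tree edges inside $V\setminus U$. With probability $1-\theta$, also open the tree edge at one uniformly random vertex of $U$, where
\[
\theta=\frac{1-1/k}{n-k-1/k}\ge\frac1{2n}.
\]
The seed set $U$ has mean spread $n-\theta(n-k)$. A seed set with $j\le k-1$ vertices in $U$ has mean spread $n-k+j+(1-\theta)(1-j/k)$. This is largest at $j=k-1$, where it equals $n-\theta(n-k)$ by the choice of $\theta$. So $U$ and any set with $j=k-1$ are both optimal. With probability $\theta$, their spreads are $k$ and $n-1$. Therefore $\sigma^2\ge\theta(n-1-k)^2\ge n/8$, which implies~\eqref{eq:var} because $b\le3k$. \qed

\begin{proof}[Proof of the lower bound in Remark~\ref{rem:log}]
Let $G$ be $2$-connected, with $n\ge12$ and $T\ge n^3$. An $st$-numbering~\cite{LEC} orders the vertices so that every prefix and every suffix is connected. Put $m=\lfloor\log_2(n/3)\rfloor$, and choose an interval $J$ of $2^m$ vertices with at least $\lfloor n/3\rfloor$ vertices on each side. Use $m$ phases of $T'=\lfloor T/m\rfloor\ge96$ rounds each, and open no edges in any remaining rounds.

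In each phase, cut the order at the middle of $J$, and apply the distribution of Case~1 to the two parts with $\lambda=\lceil n/3\rceil$. All vertices have the same mean spread, and vertices in the same part have the same realized spread. By~\eqref{eq:parts}, $\sigma^2\ge n^2/96$. At the end of the phase, keep the half of $J$ in the part with the larger total spread. This rule does not depend on the player. By~\eqref{eq:tie}, the last remaining vertex beats the player by at least $m\sigma\sqrt{T'}/4\ge cn\sqrt{T\log n}$ in expectation, where $\sigma=n/\sqrt{96}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dl}}

The following lemma, proved in Appendix~\ref{app:graph}, supplies the edge set needed in Proposition~\ref{prop:threshold}.

\begin{lemma}\label{lem:cycles}
Let $G$ be a directed graph, let $m\ge1$ be an integer, and let $W=\{v:h_E(v)\ge m\}$. There is a set $D\subseteq E$ such that at least $|W|/12$ vertices $v$ lie on no cycle of $D$ and satisfy $h_D(v)\ge m/8$.
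\end{lemma}

If $h_2=0$, then $\Lambda(G)=0$ and there is nothing to prove. Assume $h_2\ge1$. We treat the two terms of $\Lambda(G)$ separately, using $T/n\ge\sqrt{nT}$.

\paragraph{The term $\sqrt{h_1h_2}$.} If vertex $1$ lies on no cycle of $G$, take $D=E$, $B=\{1\}$, and $\mu=h_2/2$.

Otherwise, vertex $1$ has an in-neighbor $u$ that it can reach, and $h_1=h_2=:h$. Suppose first that $h\ge2$. Take an out-tree rooted at vertex $1$ that spans its reachable set, and let $s$ be the number of proper descendants of $u$. If $s\ge h/4$, let $D$ be this tree and $B=\{1\}$. If $s<h/4$, delete the tree edge entering $u$ and add the edge $(u,1)$. This gives an out-tree $D$ rooted at $u$ with $h_D(u)=h$ and $h_D(1)=h-s-1\ge h/4$, and we take $B=\{u\}$. In both cases put $\mu=h/4$.

For each of these choices, Proposition~\ref{prop:threshold} gives
\[
n\R_T(G,1)\ge c\min\big\{\sqrt{h_1h_2T},\ h_2T/n\big\}=c\sqrt{h_1h_2T}.
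\]
In the remaining case, $h=1$ and the vertices $1$ and $u$ form a cycle of length two. Open exactly one of its two edges, chosen uniformly. Proposition~\ref{prop:tie} applies with $\sigma=1$ and gives the same bound.

\paragraph{The term $\sqrt j\,h_j$.} If $2\le j\le12$, then $\sqrt j\,h_j\le\sqrt{12h_1h_2}$, which is already covered. Let $j\ge13$ and $h_j\ge1$. Lemma~\ref{lem:cycles} with $m=h_j$ gives an edge set $D$ and a set $B$ of at least $j/12$ vertices, so $|B|\ge2$. Apply Proposition~\ref{prop:threshold} with $\mu=h_j/16$. Since $\Sigma\ge jh_j/96$,
\[
n\R_T(G,1)\ge c\min\big\{h_j\sqrt{jT},\ h_jT/n\big\}=c\,h_j\sqrt{jT}.
\]
This proves the theorem. \qed

\subsection{Proofs of the graph lemmas}\label{app:graph}

Suppose that every vertex of some graph can reach a set $R$. For each vertex outside $R$, keep the first edge of a shortest path to $R$. We call the result a \emph{forest toward $R$}. It is acyclic and leads each vertex to a unique root in $R$, and the vertices of $R$ are their own roots.

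We first treat strongly connected graphs, with one weighting for the sources and another for the vertices they influence.

\begin{lemma}\label{lem:two}
Let $K$ be a strongly connected directed graph, and let $\alpha$ and $w$ be probability distributions on its vertices. There are an edge set $D$ and a vertex set $B$ with $\alpha(B)\ge1/12$ such that the following holds. Every $v\in B$ lies on no cycle of $D$, and the vertices reachable from $v$ in $D$, including $v$, have $w$-weight at least $1/4$.
\end{lemma}

\begin{proof}
We also write $K$ for the vertex set. For a set $X$ and a vertex $r\notin X$, call the pair $(r,X)$ \emph{admissible} if
\begin{enumerate}
\item[(i)] every vertex of $X$ is reachable from $r$ inside $X\cup\{r\}$, and
\item[(ii)] the head of every edge leaving $X$ can reach $r$ in $K-X$.
\end{enumerate}
Any pair $(r,K\setminus\{r\})$ is admissible. Among admissible pairs with $\alpha(X\cup\{r\})\ge1/3$, choose one with $|X|$ smallest. Write $X^+=X\cup\{r\}$.

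\paragraph{Step 1: $\alpha(K\setminus X)\ge1/3$.} This is clear if $X$ is empty. Otherwise choose $u\in X$ with an edge leaving $X$. Let $X'$ be the set of vertices of $X\setminus\{u\}$ reachable from $r$ inside $X^+\setminus\{u\}$, and let $X''=X\setminus(X'\cup\{u\})$. We claim that $(r,X')$ and $(u,X'')$ are admissible.

Condition (i) holds for $(r,X')$ by definition. The head of an edge leaving $X'$ is either $u$ or a vertex outside $X$. In either case it reaches $r$ without using $X'\cup X''$. This proves (ii) for $(r,X')$. It also shows that every vertex of $X'$ reaches $r$ in $K-X''$: follow any path toward $r$ until it first leaves $X'$, and continue as above.

A simple path in $X^+$ from $r$ to a vertex of $X''$ must visit $u$. It cannot visit $X'\cup\{r\}$ afterward, since its endpoint would then belong to $X'$. This proves (i) for $(u,X'')$. The head of an edge leaving $X''$ equals $u$, lies in $X'$, or lies outside $X$. In the last two cases it reaches $r$ in $K-X''$, and $r$ reaches $u$ inside $X'\cup\{r,u\}$. This proves (ii).

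By minimality, $X'\cup\{r\}$ and $X''\cup\{u\}$ each have $\alpha$-weight less than $1/3$. They partition $X^+$, so $\alpha(X^+)<2/3$.

\paragraph{Step 2: the case $w(X^+)\ge1/2$.} Let $Y$ be the set of vertices that reach $r$ in $K-X$, including $r$, and let $Z=K\setminus(X\cup Y)$. By Step~1, one of $Y$ and $Z$ has $\alpha$-weight at least $1/6$.

If $\alpha(Y)\ge1/6$, let $D$ consist of an in-tree spanning $Y$ and an out-tree spanning $X^+$, both rooted at $r$. They share only $r$, so $D$ is acyclic, and we take $B=Y$.

If $\alpha(Z)\ge1/6$, let $D$ consist of all edges inside $X\cup Y$ and a forest toward $X\cup Y$. No vertex of $Z$ lies on a cycle of $D$. By (ii), every vertex of $X\cup Y$ reaches $r$ inside $X\cup Y$. Hence every vertex of $Z$ reaches all of $X^+$ in $D$, and we take $B=Z$.

\paragraph{Step 3: the case $w(X^+)<1/2$.} Put $L=K\setminus X^+$ and $w_0=w(L)>1/2$. Call a vertex an \emph{exit} if it equals $r$, or if it belongs to $X$ and has an edge leaving $X$. Take an out-tree rooted at $r$ that spans $X^+$, and let $O$ be the union of its paths from $r$ to the exits. Every leaf of $O$ is an exit.

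Every vertex of $X^+$ reaches an exit inside $X^+$. We may therefore fix a forest toward $O$ in $K[X^+]$. Let $a(x)\in O$ be the root of $x\in X^+$ in this forest. For each $y\in L$, fix a path from $r$ to $y$, and let $e(y)$ be its last vertex in $X^+$. This vertex is an exit, so it belongs to $O$. Define weights on subsets $F$ of $O$ by
\[
\alpha'(F)=\alpha(a^{-1}(F)),\qquad w'(F)=w(e^{-1}(F)).
\]
Then $\alpha'(O)\ge1/3$ and $w'(O)=w_0$.

Let $D_0$ consist of the edges of $O$, the edges of the forest, and all edges with head in $L$. No vertex of $X^+$ lies on a cycle of $D_0$, and $e(y)$ reaches $y$ using only edges with head in $L$.

The vertices of $O$ whose subtrees have $w'$-weight greater than $w_0/2$ form a path $\Pi$ starting at $r$. If $\alpha'(\Pi)\ge1/12$, take $D=D_0$ and $B=a^{-1}(\Pi)$. Each vertex of $B$ reaches the subtree of the last vertex of $\Pi$, and so reaches $w$-weight greater than $w_0/2>1/4$.

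Otherwise, the subtrees that form $O-\Pi$ have total $\alpha'$-weight at least $1/4$, and each has $w'$-weight at most $w_0/2$. We collect them into at most three groups, each of $w'$-weight at most $w_0/2$. To do so, start with one group per subtree and merge the two lightest groups as long as at least four remain. The union $F$ of some group has $\alpha'(F)\ge1/12$. Take $B=a^{-1}(F)$, which is a subset of $X$. Form $D$ from $D_0$ by deleting the tree edges from $\Pi$ into $F$ and adding all edges with head $r$.

No edge of $D$ enters $B$ from outside, and the edges of $D$ inside $B$ belong to $D_0$. Hence no vertex of $B$ lies on a cycle. From $x\in B$ we can travel to $a(x)$, descend to a leaf of $O$, and take an edge leaving $X$. By (ii), we can then reach $r$ using edges with heads in $L\cup\{r\}$, all of which belong to $D$. From $r$ we reach all of $O\setminus F$, and therefore every $y\in L$ with $e(y)\notin F$. These vertices have $w$-weight at least $w_0/2>1/4$.
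\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
Suppose first that $m\le8$. The edges that increase the vertex label form an acyclic set, and so do the edges that decrease it. Every vertex of $W$ has an outgoing edge. Thus one of these two sets gives $h_D(v)\ge1\ge m/8$ for at least half of $W$.

Now let $m>8$. No edge enters $W$ from outside, because $h_E$ does not increase along edges. Call a strongly connected component of $G[W]$ \emph{terminal} if no edge of $G[W]$ leaves it. Fix a forest in $G[W]$ toward the union of the terminal components, and let $a(v)$ be the root of $v\in W$.

Consider a terminal component $K$. For $u\in K$, let $\alpha(u)$ be proportional to $|a^{-1}(u)|$. At least $m+1$ vertices are reachable from $K$, counting $K$ itself, and each of them lies in $K$ or outside $W$. Assign each vertex of $K$ to itself. Assign every other reachable vertex $y$ to a vertex $u\in K$ that has a path to $y$ whose remaining vertices all lie outside $W$. Let $w(u)$ be proportional to the number of vertices assigned to $u$. Lemma~\ref{lem:two} gives an edge set $D_K$ and a vertex set $B_K$.

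Let $D$ consist of the forest, the sets $D_K$, and all edges with head outside $W$. Let $B$ be the set of $v\in W$ such that $a(v)\in B_K$ for some $K$. Summing over the terminal components gives $|B|\ge|W|/12$. Any cycle of $D$ that meets $W$ is contained in a single $D_K$, so it avoids $B$. Finally, each $v\in B$ reaches at least $(m+1)/4$ vertices in $D$, possibly counting itself. Hence $h_D(v)\ge(m-3)/4\ge m/8$.
\end{proof}

\end{document}
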